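\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Generalization of Similarity-based Classifiers by Adding One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A similarity-based classifier scores each class by a weighted sum of similarities to the training points of that class. Yang and Li bounded its generalization error for similarities that need not be positive semi-definite, and derived a clustering method from the bound. Their proof, like the shorter one available through vector contraction, rests on symmetrization and a contraction inequality for Rademacher averages. We give a proof that uses neither. Both are replaced by one observation: when a point is added to the sample, the hypothesis that overfits most can only be overtaken by one that scores higher at the new point. For a Poisson number of points, this shows in a few lines that clipping a class of functions cannot increase its expected uniform deviation. The multi-class margin loss is built from linear functions by adding and clipping, so the theorem follows, with smaller constants. The only probabilistic theorem we quote is McDiarmid's inequality.
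\end{abstract}

\section{Introduction}

Clustering by Discriminative Similarity \citep{YL22} judges a partition of the data by the generalization bound of a classifier trained on that partition. The method rests on Theorem 4.2 of that paper, an earlier form of which appears in \citet{Y17}. The theorem bounds the error of a similarity-based classifier by its empirical margin loss plus a term of order $n^{-1/2}$, with no dependence on the dimension and no factor of $\log n$. It also bounds the empirical loss in terms of pairwise similarities.

The second assertion is a short computation. The difficulty is in the first, because the weights of the classifier are learnt from the sample and the loss is not linear in them. This paper removes the nonlinearity by an elementary argument.

\subsection{Contributions and Main Results}

Our first result is Lemma~\ref{lem:add}. For a sample of Poisson size, composing a class of functions with a nondecreasing $1$-Lipschitz map does not increase the expected maximum of the centered empirical process. The proof compares the maximizer before and after one point is added.

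Our second result is a proof of the theorem of Yang and Li from this lemma (Theorem~\ref{thm:main}). It covers indefinite similarities, any number $c$ of classes, any margin parameter, and weights that depend on the sample. Their factor $8c(2c-1)$ becomes $4(c-1)$, and the coefficient of their confidence term becomes $1$.

\subsection{Connection to Related Works}

Margin bounds through Rademacher complexity are due to \citet{KP02} and \citet{BM02}, and depend on the contraction inequality of \citet[Theorem 4.12]{LT91}. This remains the textbook method \citep{BSS26}. The dependence on $c$ was reduced to linear by \citet{KMS14}, and to $\sqrt c$ under a joint norm constraint by \citet{LDBK15}, \citet{M16} and \citet{CKMY16}. Our contribution is therefore the proof, and we claim no new rate.

Lemma~\ref{lem:add} is a Poisson counterpart of the contraction inequality, restricted to monotone maps. We are not aware of an earlier statement of it, but its ingredients are classical. The comparison of optimizers with and without one point is the almost positivity property of empirical risk minimization in \citet{MNPR06}. The exchangeability step is standard in stability analysis \citep{BE02}. Poisson sample sizes go back to \citet{K49}, and the summation in our proof is an elementary case of the formula of \citet{Me67}. Deletion arguments are well known for the maximum-margin classifier; see \citet{RR26} and \citet{HK26} for recent ones. Those concern the output of one algorithm. We apply the comparison to the hypothesis with the largest generalization gap, which gives a uniform bound.

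Three other steps are borrowed. Treating a maximum over classes by repeated scalar contraction follows \citet{KP02}. Passing from an indefinite kernel to its associated Hilbert space follows \citet{OMCS04}. The Mercer-type expansion in Lemma~\ref{lem:features} and the computation of the empirical loss follow \citet{YL22}. All three are proved here.

Section~\ref{sec:significance} compares the available proofs, Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:bound} states the results. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Significance of the New Proof over Existing Proofs}\label{sec:significance}

Yang and Li start from a margin theorem of \citet{KP02}, which contains symmetrization, contraction and a concentration step. They split the Rademacher average according to the labels, use contraction again for the maximum over classes, and apply concentration a second time.

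The shortest earlier route that we know uses the vector contraction inequality of \citet{M16} and \citet{CKMY16}. Written out in full, it introduces a ghost sample and then $n$ random signs. It proves a Khintchine-type lower bound, and uses it in a comparison lemma that trades one sign for $c$ signs. An induction over the sample points then carries out all $n$ trades.

\begin{table}[h]
\centering
\caption{Ingredients of the three proofs, with the cited margin and contraction theorems unfolded. All three also use a feature map and a second-moment bound for linear functions.}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Yang and Li & Vector contraction & This paper\\
\midrule
Ghost sample and symmetrization & yes & yes & no\\
Random signs & $n$ & $n$, then $nc$ & none\\
Induction over the sample points & yes & yes & no\\
Khintchine-type lower bound & no & yes & no\\
Splitting according to the labels & yes & no & no\\
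Iteration over the classes & yes & no & yes\\
Poisson sample size & no & no & yes\\
Concentration steps & 2 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Significance.} The whole passage through Rademacher averages is replaced by one pointwise inequality, (\ref{eq:pointwise}), and its expectation. The reason the nonlinearity is harmless can then be said in one sentence: the hypothesis that overfits most after clipping overfits at least as much, on average, before clipping. The two steps that vector contraction does not need take one line each. They are (\ref{eq:min}), for the classes, and (\ref{eq:fixed}), for the return to exactly $n$ points.

\section{Problem Setup}\label{sec:setup}

Let $\cX\subset\RR^d$ be a compact domain, that is, the closure of a bounded open set, and let $c\ge2$. The labeled data $Z_i=(x_i,y_i)$, $1\le i\le n$, are independent with a common law $P$ on $\cX\times\{1,\dots,c\}$. We write $Pq=\int q\,dP$, and $(X,Y)$ denotes a fresh draw from $P$.

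The similarity $S\colon\cX\times\cX\to[0,1]$ is symmetric and continuous. Weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ determine the scores and the margin
\[
h_S(x,y)=\sum_{i\colon y_i=y}\alpha_iS(x,x_i),\qquad
m_S(x,y)=h_S(x,y)-\max_{y'\ne y}h_S(x,y').
\]
The classifier $f_S$ outputs a label of highest score, with any rule for ties. For a fixed $\gamma>0$, its empirical loss is
\[
\widehat R_n(f_S)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{m_S(x_i,y_i)}{\gamma}\Big),
\qquad \Phi(t)=\min\{1,\max\{0,1-t\}\}.
\]

The operator $(L_Sq)(x)=\int_\cX S(x,t)q(t)\,dt$ is compact and self-adjoint on $L^2(\cX)$. Let $\{\phi_j\}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\{\lambda_j\}$. When $\lambda_j\ne0$ we take the continuous version $\phi_j=L_S\phi_j/\lambda_j$. Define
\[
S^{\pm}(x,t)=\sum_{j\colon\pm\lambda_j>0}|\lambda_j|\phi_j(x)\phi_j(t),\qquad
\Omega^{\pm}(\alpha)=\sum_{i,l\colon y_i=y_l}\alpha_i\alpha_lS^{\pm}(x_i,x_l).
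\]
As in \citet{YL22}, we assume throughout that
\begin{equation}\label{eq:assumption}
S^+(x,x)\le R^2\quad\text{and}\quad S^-(x,x)\le R^2\qquad\text{for all }x\in\cX.
\end{equation}
By the Cauchy--Schwarz inequality, both series then converge absolutely for all $x,t$.

\begin{definition}
Fix $B^+,B^->0$ and put $B=B^++B^-$. The weights $\alpha$ are \emph{admissible} for a sample if $\Omega^+(\alpha)\le(B^+)^2$ and $\Omega^-(\alpha)\le(B^-)^2$.
\end{definition}

\section{Generalization Bound by Adding One Point}\label{sec:bound}

\subsection{Generalization Bound}

Extend the sample to an infinite i.i.d.\ sequence $Z_1,Z_2,\dots$, and let $N$ be an independent Poisson variable with mean $n$. The following quantity takes the place of the Rademacher complexity.

\begin{definition}
For a bounded measurable function $q$ and an integer $m\ge0$, put
\[
\Delta_m(q)=\sum_{i=1}^m q(Z_i)-nPq.
\]
Note that the centering is $nPq$ for every $m$. The \emph{deviation} of a finite family $f=(f_w)_{w\in T}$ of bounded measurable real functions is
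\[
D(f)=\E\max_{w\in T}\Delta_N(f_w).
\]
\end{definition}

Operations on families are performed index by index. Since $\Delta_N$ is linear, $D(f+f')\le D(f)+D(f')$. The next lemma is the heart of the paper.

\begin{lemma}\label{lem:add}
If $\psi\colon\RR\to\RR$ is nondecreasing and $1$-Lipschitz, then $D(\psi\circ f)\le D(f)$.
\end{lemma}

To apply it, we place the scores in a linear class that does not depend on the sample.

\begin{lemma}\label{lem:features}
There is a measurable map $p\colon\cX\to\ell^2$, depending only on $S$, with $\|p(x)\|^2\le2R^2$ and the following property. For every sample and all admissible weights, there is $w=(w_1,\dots,w_c)\in(\ell^2)^c$ such that $\|w\|^2=\sum_y\|w_y\|^2\le B^2$ and $h_S(x,y)=\langle w_y,p(x)\rangle$ for all $x,y$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:assumption}), and let $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all admissible weights,
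\begin{equation}\label{eq:main}
\Pr[Y\ne f_S(X)]\le\widehat R_n(f_S)+\frac{4(c-1)R(B^++B^-)}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
If $\gamma\ge1$, then for every sample and all weights,
\begin{equation}\label{eq:empirical}
\widehat R_n(f_S)\le1-\frac1{n\gamma}\sum_{i,j=1}^n\frac{\alpha_i+\alpha_j}{2}S(x_i,x_j)
+\frac1{n\gamma}\sum_{i<j}2(\alpha_i+\alpha_j)S(x_i,x_j)\one_{y_i\ne y_j}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 4.2 of \citet{YL22} consists of (\ref{eq:empirical}) and the bound
\[
\Pr[Y\ne f_S(X)]\le\widehat R_n(f_S)+\frac{8c(2c-1)RB}{\gamma\sqrt n}
+\Big(\frac{16c(2c-1)BR^2}{\gamma}+1\Big)\sqrt{\frac{\log(4/\delta)}{2n}},
\]
where we read the argmax in their definition of the margin as a maximum. Each term of (\ref{eq:main}) is at most the corresponding term here. Theorem~\ref{thm:main} therefore implies their theorem for all values of the parameters.
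\end{remark}

\subsection{Dependence on the Number of Classes}

Lemma~\ref{lem:add} also reaches the order $\sqrt c$ given by vector contraction. This refinement plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sqrt}
The factor $4(c-1)$ in (\ref{eq:main}) may be replaced by $5\sqrt c$.
\end{proposition}

\section{Conclusion}

We have proved the generalization bound behind Clustering by Discriminative Similarity without Rademacher averages. The usual proofs use only that the margin loss is Lipschitz. It is also built from monotone maps, and with a Poisson sample size this reduces the hard step to comparing two maximizers at one point.

\begin{thebibliography}{99}\small

\bibitem[Bandeira et~al.(2026)]{BSS26}
A.~S. Bandeira, A.~Singer, and T.~Strohmer. Mathematics of data science. arXiv:2607.11938, 2026.

\bibitem[Bartlett and Mendelson(2002)]{BM02}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

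\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Cortes et~al.(2016)]{CKMY16}
C.~Cortes, V.~Kuznetsov, M.~Mohri, and S.~Yang. Structured prediction theory based on factor graph complexity. In \emph{NIPS}, 2016. arXiv:1605.06443.

\bibitem[Hanneke and Kontorovich(2026)]{HK26}
S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

\bibitem[Kac(1949)]{K49}
M.~Kac. On deviations between theoretical and empirical distributions. \emph{PNAS}, 35:252--257, 1949.

\bibitem[Koltchinskii and Panchenko(2002)]{KP02}
V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Annals of Statistics}, 30:1--50, 2002.

\bibitem[Kuznetsov et~al.(2014)]{KMS14}
V.~Kuznetsov, M.~Mohri, and U.~Syed. Multi-class deep boosting. In \emph{NIPS}, 2014.

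\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei et~al.(2015)]{LDBK15}
Y.~Lei, \"U.~Dogan, A.~Binder, and M.~Kloft. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. In \emph{NIPS}, 2015.

\bibitem[Maurer(2016)]{M16}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem[McDiarmid(1989)]{Mc89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press, 1989.

\bibitem[Mecke(1967)]{Me67}
J.~Mecke. Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen Gruppen. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:36--58, 1967.

\bibitem[Mukherjee et~al.(2006)]{MNPR06}
S.~Mukherjee, P.~Niyogi, T.~Poggio, and R.~Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. \emph{Advances in Computational Mathematics}, 25:161--193, 2006.

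\bibitem[Ong et~al.(2004)]{OMCS04}
C.~S. Ong, X.~Mary, S.~Canu, and A.~J. Smola. Learning with non-positive kernels. In \emph{ICML}, 2004.

\bibitem[Raginsky and Recht(2026)]{RR26}
M.~Raginsky and B.~Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

\bibitem[Yang and Li(2022)]{YL22}
Y.~Yang and P.~Li. Discriminative similarity for data clustering. In \emph{ICLR}, 2022. arXiv:2109.08675.

\bibitem[Yang et~al.(2017)]{Y17}
Y.~Yang, F.~Liang, N.~Jojic, S.~Yan, J.~Feng, and T.~S. Huang. Discriminative similarity for clustering and semi-supervised learning. arXiv:1709.01231, 2017.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:add}}

\begin{proof}
Write $g=\psi\circ f$ and $r=f-g$. Fix an order on $T$, and let $w(m)$ be the first maximizer of $w\mapsto\Delta_m(g_w)$.

Passing from $m$ to $m+1$ adds $g_w(Z_{m+1})$ to the value of each $w$. So if $w(m+1)\ne w(m)$, the new maximizer has gained strictly more than the old one; with an equal or smaller gain, the old one would still be preferred to it. As $\psi$ is nondecreasing, the new maximizer also has the larger value of $f_w(Z_{m+1})$. As $t\mapsto t-\psi(t)$ is nondecreasing, it follows that
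\begin{equation}\label{eq:pointwise}
r_{w(m+1)}(Z_{m+1})\ge r_{w(m)}(Z_{m+1}).
\end{equation}
This holds trivially when $w(m+1)=w(m)$.

The index $w(m+1)$ is a symmetric function of $Z_1,\dots,Z_{m+1}$, and $w(m)$ is independent of $Z_{m+1}$. Taking expectations in (\ref{eq:pointwise}) therefore gives
\[
\E\sum_{i=1}^{m+1}r_{w(m+1)}(Z_i)\ge(m+1)\,\E\,Pr_{w(m)}.
\]
The Poisson probabilities $\pi_m=e^{-n}n^m/m!$ satisfy $(m+1)\pi_{m+1}=n\pi_m$. Multiplying by $\pi_{m+1}$ and summing over $m\ge0$, we obtain $\E\Delta_N(r_{w(N)})\ge0$. Hence
\[
D(g)=\E\Delta_N(g_{w(N)})\le\E\Delta_N(f_{w(N)})\le D(f).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:features}}

\begin{proof}
Put $p(x)=(\sqrt{|\lambda_j|}\,\phi_j(x))_j$. Its coordinates are continuous, and $\langle p(x),p(t)\rangle=S^+(x,t)+S^-(x,t)$, so $\|p(x)\|^2\le2R^2$. Let $J$ be the isometry of $\ell^2$ that negates the coordinates with $\lambda_j<0$.

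Fix $x$. The series $\langle p(x),Jp(t)\rangle=\sum_j\lambda_j\phi_j(x)\phi_j(t)$ converges uniformly in $t$, because its tail beyond $m$ is at most $\sqrt2R\,(\sum_{j>m}p_j(x)^2)^{1/2}$ in absolute value. It is also the $L^2$ expansion of $S(x,\cdot)$, whose coefficients are $(L_S\phi_j)(x)=\lambda_j\phi_j(x)$. Continuous functions that agree almost everywhere on $\cX$ agree everywhere, so $S(x,t)=\langle p(x),Jp(t)\rangle$.

Now take $w_y=\sum_{i\colon y_i=y}\alpha_iJp(x_i)$. Then $\langle w_y,p(x)\rangle=h_S(x,y)$ and $\|w\|^2=\Omega^+(\alpha)+\Omega^-(\alpha)\le B^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the bounded differences inequality in the following form.

\begin{theorem}[\citealp{Mc89}]\label{thm:mcdiarmid}
Let $G$ be a measurable real function of $n$ independent random variables that changes by at most $1$ when any one of them is changed. Then $G\le\E G+\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
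\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the closed ball of radius $B$ in $(\ell^2)^c$, and put $A=2RB/\gamma$. For $w\in W$ and $1\le k<c$, with labels added modulo $c$, define
\[
a^k_w(x,y)=\frac{\langle w_y-w_{y+k},\,p(x)\rangle}{\gamma},\qquad
g_w=(1-\Phi)\circ\min_{1\le k<c}a^k_w,\qquad
G=\sup_{w\in W}\Delta_n(g_w).
\]
We have $a^k_w=\langle w,\Psi_k\rangle$, where $\Psi_k(x,y)$ has $p(x)/\gamma$ in block $y$, its negative in block $y+k$, and zero elsewhere. Thus $\|\Psi_k\|\le2R/\gamma$. The map $1-\Phi$ clips its argument to $[0,1]$, so $0\le g_w\le\min\{1,A\}$.

Given admissible weights, take $w$ from Lemma~\ref{lem:features}. Then $1-g_w=\Phi(m_S/\gamma)$, which equals $1$ wherever $f_S$ errs. Therefore
\begin{equation}\label{eq:gap}
\Pr[Y\ne f_S(X)]-\widehat R_n(f_S)\le\Delta_n(g_w)/n\le G/n.
\end{equation}
To bound $\E G$, we first let $w$ range over a finite set $T\subset W$.

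\medskip\noindent\emph{Linear functions.}
Let $\Psi$ be a bounded measurable map into a separable Hilbert space. The two terms of $\Delta_N(\Psi)=\sum_{i\le N}(\Psi(Z_i)-P\Psi)+(N-n)P\Psi$ are uncorrelated, and $N$ has mean and variance $n$. So
\begin{equation}\label{eq:moment}
\E\|\Delta_N(\Psi)\|^2=nP\|\Psi-P\Psi\|^2+n\|P\Psi\|^2=nP\|\Psi\|^2.
\end{equation}
By the Cauchy--Schwarz inequality, $D(\pm a^k)\le B\,\E\|\Delta_N(\Psi_k)\|\le A\sqrt n$.

\medskip\noindent\emph{Minima and clipping.}
For any family $f$ we have $\min\{f,a^k\}=a^k+\min\{f-a^k,0\}$. Subadditivity and Lemma~\ref{lem:add} with $\psi(t)=\min\{t,0\}$ give
\begin{equation}\label{eq:min}
D(\min\{f,a^k\})\le D(a^k)+D(f-a^k)\le D(f)+D(a^k)+D(-a^k).
\end{equation}
Start from $f=a^1$ and apply (\ref{eq:min}) for $k=2,\dots,c-1$. Then apply Lemma~\ref{lem:add} with $\psi=1-\Phi$. The result is $D(g)\le(2c-3)A\sqrt n$.

\medskip\noindent\emph{Exactly $n$ points.}
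Since $|g_w|\le A$ and $\E|N-n|\le\sqrt n$,
\begin{equation}\label{eq:fixed}
\E\max_{w\in T}\Delta_n(g_w)\le D(g)+A\,\E|N-n|\le2(c-1)A\sqrt n.
\end{equation}
Let $T$ increase to a countable dense subset of $W$. As $|g_w-g_v|\le(2R/\gamma)\|w-v\|$, the maxima increase to $G$, and they are bounded by $n$ in absolute value. So $G$ is measurable and $\E G\le2(c-1)A\sqrt n$. Because $0\le g_w\le1$, changing one $Z_i$ changes $G$ by at most $1$. Theorem~\ref{thm:mcdiarmid} and (\ref{eq:gap}) now give (\ref{eq:main}).

\medskip\noindent\emph{The empirical loss.}
Let $\gamma\ge1$. We have $m_S\le1\le\gamma$, and $\Phi(t)\le1-t$ for $t\le1$. The scores are nonnegative, so the largest competing score is at most the sum of the competing scores. Hence
\[
\Phi\Big(\frac{m_S(x_i,y_i)}\gamma\Big)\le1-\frac{m_S(x_i,y_i)}\gamma
\le1-\frac1\gamma\sum_{j=1}^n\alpha_jS(x_i,x_j)\big(1-2\cdot\one_{y_i\ne y_j}\big).
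\]
Averaging over $i$ and using the symmetry of $S$ gives (\ref{eq:empirical}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sqrt}}

\begin{proof}
We repeat the preceding proof with a penalty. For $u\colon T\to\RR$, put
\[
D_u(f)=\E\max_{w\in T}\big[\Delta_N(f_w)-u(w)\big].
\]
Then $D_{u+u'}(f+f')\le D_u(f)+D_{u'}(f')$. Lemma~\ref{lem:add} holds for $D_u$ by the same proof, with $w(m)$ the first maximizer of $\Delta_m(g_w)-u(w)$.

Since $h_S\ge0$, we may shrink $W$ to those $w$ with $\langle w_k,p(x)\rangle\ge0$ for all $k,x$. For these, $\min_{1\le k<c}a^k=b^0+\min_{1\le k\le c}b^k$, where
\[
b^0_w(x,y)=\langle w_y,p(x)\rangle/\gamma,\qquad
b^k_w(x,y)=-\one_{y\ne k}\langle w_k,p(x)\rangle/\gamma.
\]
For $\eta>0$, set $u_0=\eta\|w\|^2$ and $u_k=\eta\|w_k\|^2$. The inequality $\langle v,V\rangle-\eta\|v\|^2\le\|V\|^2/(4\eta)$ and (\ref{eq:moment}) give $D_{u_k}(\pm b^k)\le nR^2/(2\eta\gamma^2)$ for $0\le k\le c$. Inequality (\ref{eq:min}) becomes
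\[
D_{u+2u_k}(\min\{f,b^k\})\le D_u(f)+D_{u_k}(b^k)+D_{u_k}(-b^k).
\]
Start from $f=b^1$ and $u=u_1$, apply this for $k=2,\dots,c$, add $b^0$, and clip. This uses $2c$ linear terms and a total penalty $u_0+u_1+2\sum_{k\ge2}u_k\le3\eta B^2$. Therefore
\[
D(g)\le\inf_{\eta>0}\Big(3\eta B^2+\frac{cnR^2}{\eta\gamma^2}\Big)=\frac{2\sqrt{3cn}\,RB}{\gamma}.
\]
The first inequality in (\ref{eq:fixed}) adds at most $2RB\sqrt n/\gamma$, and $2\sqrt{3c}+2\le5\sqrt c$ for $c\ge2$. The rest of the proof is unchanged.
\end{proof}

\end{document}
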